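\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Sums of Stationary Random Fields over Arbitrary Regions:\\
Central Limit Theorem and Variance Estimation\\ when the Asymptotic Variance May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

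\begin{abstract}
Inference for the mean of a random field usually presupposes that the variance of the sum is proportional to the number of observations. This fails for high-pass filtered and other hyperuniform noise. We remove the assumption for real-valued stationary fields on $\Z^q$ whose autocovariances satisfy $\sum_j|j|^s|\gamma(j)|<\infty$ for some $s>q$. If such a field obeys the usual non-degenerate central limit theorem for bounded weights, then its sums over arbitrary finite regions are asymptotically normal as soon as their variance diverges, however slowly. The exponent $q$ cannot be lowered, and regions cannot be replaced by bounded real weights. Under an additional fourth-moment bound, a thresholding estimator is ratio-consistent for every such diverging variance, so that the studentized sum is asymptotically standard normal. The variance diverges on all large regions if and only if the long-run variance along every lattice line is positive.

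These results rest on a structure theorem which needs only the decay condition: up to constants, the variance of the sum over a region counts the occurrences of finitely many local patterns in the region.
\\[0.2cm]
\textbf{MSC 2020 subject classifications:} 60G60, 60F05, 62M40, 62G20.
\\[0.2cm]
\textbf{Keywords and phrases:} Central limit theorem, hyperuniformity, imaging, long-run variance estimation, random field, thresholding estimator.
\end{abstract}

\section{Introduction}

Digitized images and image sequences are commonly modelled as random fields on a lattice. Suppose that the deviations from a reference image are
\begin{equation}\label{model}
Y_x=\mu+\xi_x,\qquad x\in\Lambda .
\end{equation}
Here $\Lambda\subset\Z^q$ is a finite non-random set of pixels or voxels, for instance a whole frame or a region of interest, and $\xi$ is centered stationary noise with autocovariances $\gamma(j)=\E(\xi_0\xi_j)$. Inference on $\mu$ is based on
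\[
S(\Lambda)=\sum_{x\in\Lambda}\xi_x,\qquad V(\Lambda)=\Var S(\Lambda).
\]
Prause and Steland \cite{PS} study $\varphi$-mixing fields on growing rectangles. They construct consistent estimators $\widehat\sigma^2$ of the asymptotic variance $\sigma^2=\sum_j\gamma(j)$, and test $\mu=0$ by comparing $\sum_xY_x/(\widehat\sigma\sqrt{|\Lambda|})$ with a normal quantile.

The justification of this test breaks down if $\sigma^2=0$, as happens whenever the noise has passed through a filter that removes constants. Such fields are called hyperuniform \cite{TS}. For example, let $q=2$, let the $\eta_x$ be i.i.d.\ with variance one, and put
\[
\xi_x=\eta_x-\eta_{x-(1,0)}-\eta_{x-(0,1)}+\eta_{x-(1,1)}.
\]
Then $V(\Lambda)$ is comparable to the number of corners of $\Lambda$. It equals $4$ for a rectangle, is of order $|\Lambda|^{1/2}$ for a disc, and can diverge arbitrarily slowly for staircases. A statistician who does not know the noise does not even know the order of magnitude of $V(\Lambda)$. It is therefore natural to ask whether the bare condition $V(\Lambda)\to\infty$ makes the sum asymptotically normal, and whether it allows one to estimate $V(\Lambda)$ with small relative error.

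We answer both questions affirmatively for fields with $\sum_j|j|^s|\gamma(j)|<\infty$ for some $s>q$, under standard weak dependence and moment conditions. The main step is to show that the example is typical. Under the decay condition alone, $V(\Lambda)$ is comparable to the number of certain local defects of $\Lambda$, and $S(\Lambda)$ can be approximated by a sum with bounded weights and only $O(V(\Lambda))$ terms. The latter sum is non-degenerate. Consequently any central limit theorem for non-degenerate sums with bounded weights extends to all regions with diverging variance. This conclusion is false under the decay condition with $s<q$. For estimation we use thresholding, as in \cite{PS}, but apply it to the row sums of the estimated covariance matrix instead of its entries.

The general central limit theorems in the literature concern the scale $\sqrt{|\Lambda|}$. This is so for \cite{Deo}, \cite{Bol} and \cite{Ded}, while \cite{JP} and \cite{KVW} explicitly assume a lower bound of that order. El Machkouri, Voln\'y and Wu \cite{EVW} allow arbitrary regions with $V(\Lambda)\to\infty$. They approximate the law of $S(\Lambda)/\sqrt{|\Lambda|}$, which gives no information when $V(\Lambda)=o(|\Lambda|)$. For $m$-dependent fields, Stein's method gives an error of order $|\Lambda|/V(\Lambda)^{3/2}$ \cite{CS}. Cumulant methods require $V(\Lambda)\ge|\Lambda|^\varepsilon$ \cite{Jan,BYY}, and a zero-free disc for the generating function requires $\sqrt{V(\Lambda)}/\log|\Lambda|\to\infty$ \cite{MS}. Divergence alone is known to suffice under special structure. Examples are linear fields \cite{Ibr,LR}, determinantal processes \cite{CL}, and sums over intervals of $\varphi$-mixing sequences with more than two moments \cite{Ibr}.

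On the statistical side, the results of \cite{Con}, \cite{PS} and \cite{Ste} control the absolute error of an estimator of $\sigma^2$. McElroy and Politis \cite{MP} studentize means of time series with negative memory, observed on an interval. We know of no earlier result that covers arbitrary regions without an assumption on the growth of the variance.

Our proof borrows two ideas from the theory of finitely valued sequences. The first is the dilation argument for tilings \cite{Tij}, in the algebraic form given by Kari and Szabados \cite{KS}. The second goes back to Szeg\H o's theorem \cite{Sze} that a finitely valued sequence with a spectral gap is periodic; see also \cite{BSW}. Those works treat sequences which satisfy a convolution equation exactly. Here the equation holds only approximately, and its violations must be counted in terms of the variance.

Section~\ref{sec:var} contains the structure theorem, the central limit theorem and the counterexamples. Section~\ref{sec:est} introduces the estimator and the resulting tests. All proofs are given in Section~\ref{sec:proofs}.

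\section{Variance and Distribution of Sums over Arbitrary Regions}\label{sec:var}

Throughout, $\{\xi_x:x\in\Z^q\}$ is a real-valued, centered, weakly stationary field with $\gamma(0)>0$. A \emph{region} is any finite non-empty subset of $\Z^q$. We write $|j|$ for the maximum norm and $\jb j=1+|j|$. A \emph{filter} is a finitely supported function $u$ on $\Z^q$, and $\|u\|_0$ is the size of its support. For real $u$ put $S(u)=\sum_xu(x)\xi_x$ and $V(u)=\Var S(u)$. Convolution is denoted by $*$.

\subsection{The variance for general random fields}

The following condition involves second moments only.

\medskip\noindent\textbf{Assumption 1:} $\sum_j\jb j^s|\gamma(j)|<\infty$ for some $s>q$.

\begin{theorem}\label{thm:structure}
Under Assumption 1 the following assertions hold for all regions $\Lambda$. The filters and constants depend on $\gamma$, but not on $\Lambda$.
\begin{itemize}
\item[(i)] There are integer-valued filters $Q_1,\dots,Q_r$ such that the set of \emph{defects}
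\begin{equation}\label{defects}
D(\Lambda)=\{x\in\Z^q:(Q_l*1_\Lambda)(x)\ne0\text{ for some }l\}
\end{equation}
satisfies $C^{-1}|D(\Lambda)|\le V(\Lambda)\le C|D(\Lambda)|$.
\item[(ii)] For every $\beta\in(q/s,1]$,
\[
\sum_{x\in\Z^q}|\Cov(\xi_x,S(\Lambda))|^\beta\le C_\beta V(\Lambda).
\]
\item[(iii)] For every $\varepsilon>0$ there is a real filter $K$ such that
\[
\|K*1_\Lambda\|_0\le C_\varepsilon V(\Lambda),\qquad
\E\big(S(\Lambda)-S(K*1_\Lambda)\big)^2\le\varepsilon V(\Lambda).
\]
\end{itemize}
\end{theorem}

Whether $x$ is a defect depends only on the shape of $\Lambda$ within a fixed distance of $x$. Since $V(\Lambda)=\sum_{x\in\Lambda}\Cov(\xi_x,S(\Lambda))$, part (ii) says that cancellation between the rows of the covariance matrix can change the variance by at most a constant factor.

The next result identifies the fields for which the variance diverges on all large regions. A vector $v\in\Z^q$ is called primitive if its coordinates have greatest common divisor one.

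\begin{theorem}\label{thm:diverge}
Under Assumption 1, we have $V(\Lambda_n)\to\infty$ for every sequence of regions with $|\Lambda_n|\to\infty$ if and only if
\begin{equation}\label{lines}
\sum_{t\in\Z}\gamma(tv)>0\qquad\text{for every primitive }v\in\Z^q .
\end{equation}
\end{theorem}

For $q=1$, condition (\ref{lines}) means $\sigma^2>0$. For $q\ge2$ it is much weaker. It holds, for example, whenever the spectral density has only finitely many zeros.

\subsection{Asymptotic distribution theory}

We do not commit to a particular notion of weak dependence. We assume only the central limit theorem in its usual non-degenerate form.

\medskip\noindent\textbf{Assumption 2:} We have $S(u_n)/\sqrt{V(u_n)}\Rightarrow N(0,1)$ for all uniformly bounded real filters $u_n$ with $\|u_n\|_0\to\infty$ and $\liminf_nV(u_n)/\|u_n\|_0>0$.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions 1 and 2 hold. Then for every sequence of regions with $V(\Lambda_n)\to\infty$,
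\[
S(\Lambda_n)/\sqrt{V(\Lambda_n)}\Rightarrow N(0,1).
\]
If (\ref{lines}) holds as well, it suffices that $|\Lambda_n|\to\infty$.
\end{theorem}

The exponent in Assumption 1 is the right one, and it matters that the sums are unweighted.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] For every $q$ there are a strictly stationary field and cubes $\Lambda_n$ such that Assumption 2 holds, $\sum_j\jb j^s|\gamma(j)|<\infty$ for all $s<q$, and $V(\Lambda_n)\to\infty$, but $S(\Lambda_n)/\sqrt{V(\Lambda_n)}\to0$ in probability.
\item[(ii)] For $q=1$ there are a strictly stationary sequence and real filters with $|u_n|\le1$ such that Assumption 1 holds for all $s$, Assumption 2 holds, and $V(u_n)\to\infty$, but $S(u_n)/\sqrt{V(u_n)}\to0$ in probability.
\end{itemize}
\end{theorem}

\subsection{Discussion of the dependence assumptions}

As in \cite{Deo} and \cite{PS}, let $\varphi(m)$ be the supremum of $|\PP(B|A)-\PP(B)|$ over all coordinates $k$, all events $A$ of positive probability determined by $\{\xi_x:x_k\le0\}$, and all events $B$ determined by $\{\xi_x:x_k\ge m\}$.

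For a field $\xi_x=G(\eta_{x-j}:j\in\Z^q)$ with i.i.d.\ innovations, let $\xi^*$ be obtained by replacing $\eta_0$ with an independent copy. As in \cite{EVW}, put $\Delta_p=\sum_x\|\xi_x-\xi_x^*\|_{L_p}$.

\begin{lemma}\label{lem:classes}
A strictly stationary, centered field with finite variance satisfies Assumption 2 in each of the following cases.
\begin{itemize}
\item[(a)] All moments are finite, and the joint cumulants of each order are absolutely summable.
\item[(b)] The field is a function of i.i.d.\ innovations with $\Delta_2<\infty$.
\item[(c)] $q\ge2$ and $\varphi(m)\to0$. In this case Assumption 1 holds as well.
\end{itemize}
\end{lemma}

Thus, in dimension $q\ge2$, every strictly stationary $\varphi$-mixing field with two moments satisfies the central limit theorem on all regions with diverging variance. Further sufficient conditions for Assumption 2, in terms of strong mixing, are provided by \cite{JP}.

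\section{Threshold Estimation of the Variance}\label{sec:est}

We return to model (\ref{model}), with $\mu$ unknown and with observations on $\Lambda$ only.

\subsection{Thresholding of row sums}

We have
\[
V(\Lambda)=\sum_{x\in\Lambda}c_x,\qquad c_x=\Cov(\xi_x,S(\Lambda))=\sum_{j\in\Lambda-x}\gamma(j).
\]
Inserting sample autocovariances produces an error in each of the $|\Lambda|$ rows, and these errors can exceed $V(\Lambda)$ by far. By Theorem~\ref{thm:structure}(ii), however, the vector $(c_x)$ is sparse whenever $V(\Lambda)$ is small compared with $|\Lambda|$. This is so even if $\gamma$ itself is not sparse, and it suggests thresholding the $c_x$.

Let $\Lambda(j)=\{x\in\Lambda:x+j\in\Lambda\}$ and $N_j=|\Lambda(j)|$, and let $\overline Y$ be the sample mean. Fix any $\kappa>0$. For lags with $N_j\ge1$ define
\[
\widehat\gamma(j)=\frac1{N_j}\sum_{x\in\Lambda(j)}(Y_x-\overline Y)(Y_{x+j}-\overline Y),\qquad
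\tau_j=\frac{\kappa}{\jb j^{q}\log^2(\jb j+N_j)} .
\]
Put $\widetilde\gamma(j)=\widehat\gamma(j)$ if $\jb j^{12q+4}\le N_j$, and $\widetilde\gamma(j)=0$ otherwise. The estimator is
\begin{equation}\label{estimator}
\widehat V(\Lambda)=\sum_{x\in\Lambda}\sign(\widehat c_x)\,(|\widehat c_x|-t_x)_+,\qquad
\widehat c_x=\sum_{j\in\Lambda-x}\widetilde\gamma(j),\qquad t_x=\sum_{j\in\Lambda-x}\tau_j .
\end{equation}
It requires no knowledge of $s$, of the filters $Q_l$, or of the order of $V(\Lambda)$. We need the following bound for the sample autocovariances.

\medskip\noindent\textbf{Assumption 3:} $\E\big(\sum_{x\in A}(\xi_x\xi_{x+j}-\gamma(j))\big)^2\le C\jb j^{2q}|A|$ for all lags $j$ and regions $A$.

\begin{lemma}\label{lem:fourth}
Assumption 3 holds in case (a) of Lemma~\ref{lem:classes}, in case (b) if $\E\xi_0^4<\infty$ and $\Delta_4<\infty$, and in case (c) if $\E\xi_0^4<\infty$.
\end{lemma}

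\begin{theorem}\label{thm:est}
Suppose that Assumptions 1 and 3 hold. Then $\widehat V(\Lambda_n)/V(\Lambda_n)\to1$ in probability for every sequence of regions with $V(\Lambda_n)\to\infty$.
\end{theorem}

\subsection{Statistical inference}

Theorems~\ref{thm:diverge}, \ref{thm:clt} and~\ref{thm:est} and Slutsky's lemma give the following result.

\begin{corollary}\label{cor:test}
Suppose that Assumptions 1--3 hold. If $V(\Lambda_n)\to\infty$, and in particular if (\ref{lines}) holds and $|\Lambda_n|\to\infty$, then $\PP(\widehat V(\Lambda_n)>0)\to1$ and
\[
\frac{|\Lambda_n|\,(\overline Y-\mu)}{\widehat V(\Lambda_n)^{1/2}}\Rightarrow N(0,1).
\]
\end{corollary}

The resulting tests and confidence intervals are asymptotically equivalent to those that use the true variance. For $q\ge2$ the corollary covers all non-zero univariate fields satisfying the assumptions of \cite{PS}, with no condition on $\sigma^2$ or on the shape of the regions beyond $V(\Lambda_n)\to\infty$.

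The results are asymptotic for a fixed field. We obtain no rates of convergence, and the constants in (\ref{estimator}) were chosen for the proof rather than for small samples. The borderline case $s=q$ remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:var}}

Let $\T=\R/2\pi\Z$. Integrals over $\T^q$ are taken with respect to normalized Haar measure. Put $\widehat u(\lambda)=\sum_xu(x)e^{\ii x\cdot\lambda}$. For a function $g$ on $\T^q$, let $\check g$ be its sequence of Fourier coefficients and $\|g\|_W=\|\check g\|_1$. The spectral density $f=\widehat\gamma$ is even and non-negative, and $V(u)=\int|\widehat u|^2f$. Assumption 1 implies that $f$ lies in the H\"older space $C^s$. Decreasing $s$ slightly, we may suppose that $s$ is not an integer.

The letter $w$ always denotes the indicator of a region, and constants never depend on $w$. We identify a complex filter $Q$ with the Laurent polynomial $\sum_xQ(x)z^x$ in $\cR=\C[z_1^{\pm1},\dots,z_q^{\pm1}]$, so that convolution becomes multiplication. Define
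\[
I=\{Q\in\cR:\text{ there is }C_Q\text{ with }\|Q*w\|_0\le C_QV(w)\text{ for all }w\}.
\]
This is an ideal. Any $Q\in\cR$ can be written as $\sum_k\alpha_kP_k$ with integer polynomials $P_k$ and with numbers $\alpha_k$ that are linearly independent over $\Q$. Since $w$ is integer-valued, $(Q*w)(x)=0$ if and only if all $(P_k*w)(x)$ vanish. Hence $I$ is generated by integer polynomials. By Hilbert's basis theorem, finitely many of them suffice, say $Q_1,\dots,Q_r$. With $D=D(w)$ defined by (\ref{defects}), we have
\begin{equation}\label{lower}
|D|\le CV(w).
\end{equation}
For each $Q\in I$, the function $Q*w$ vanishes beyond a fixed distance from $D$.

Let $X\subset(\C\setminus\{0\})^q$ be the set of common zeros of $I$. A \emph{torsion coset} is a set
\begin{equation}\label{coset}
\{z:z^v=\chi(v)\text{ for all }v\in L\},
\end{equation}
where $L$ is a subgroup of $\Z^q$ with torsion-free quotient and $\chi$ is a character of $L$ of finite order. After a change of basis in $\Z^q$ it has the form $(\C\setminus\{0\})^d\times\{\zeta\}$, where $\zeta$ is a vector of roots of unity. Its ideal is therefore prime. It is generated by the \emph{binomials} $z^v-\chi(v)$, where $v$ runs through a fixed basis of $L$.

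The first lemma uses the dilation argument of \cite{Tij,KS}.

\begin{lemma}\label{lem:cosets}
The set $X$ is a finite, possibly empty, union of torsion cosets.
\end{lemma}

\begin{proof}
Let $Q\in I$ have integer coefficients, and let $p>\|Q\|_1$ be prime. Write $Q^{[p]}(z)=Q(z_1^p,\dots,z_q^p)$. Then $Q^{[p]}\equiv Q^p$ modulo $p$, and $|Q^{[p]}*w|<p$. Hence $Q^{[p]}*w$ vanishes wherever $Q^p*w$ does, and $Q^{[p]}\in I$. As $\|Q^{[p]}\|_1=\|Q\|_1$, the argument can be iterated. With $M=(\max_l\|Q_l\|_1)!$ we obtain $Q_l^{[1+kM]}\in I$ for all $k\ge0$.

Let $z\in X$. Then
\[
\sum_xQ_l(x)z^x(z^{Mx})^k=0\qquad\text{for all }k\ge0.
\]
Divide $\supp Q_l$ into classes according to the value of $z^{Mx}$. By Vandermonde's determinant, the sum of $Q_l(x)z^x$ over each class is zero. Let $L$ be generated by the differences of points in a common class, for all $l$, and put $\chi(v)=z^v$ for $v\in L$. Then $\chi^M=1$. The set (\ref{coset}) for this pair $(L,\chi)$ contains $z$, and it lies in $X$ because all class sums vanish on it.

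Only finitely many pairs $(L,\chi)$ can occur. Each of the corresponding sets is a finite union of torsion cosets, obtained by extending $\chi$ in all possible ways to $\Q L\cap\Z^q$.
\end{proof}

Write $X=X_1\cup\dots\cup X_b$ with torsion cosets $X_a$, none of which contains another. Let $L_a$, $\chi_a$ and $I_a$ be the subgroup, character and ideal of $X_a$. Put $Z_a=\{\lambda\in\T^q:e^{\ii\lambda}\in X_a\}$ and $Z=\bigcup_aZ_a$.

\begin{lemma}\label{lem:radical}
$I=I_1\cap\dots\cap I_b$.
\end{lemma}

\begin{proof}
The inclusion $\subset$ is clear. By the Nullstellensatz, $(I_1\cdots I_b)^k\subset I$ for some $k$. For $R\in\mathbb N$ put
\[
B_a=\prod_v\frac1R\sum_{t=0}^{R-1}\big(\overline{\chi_a(v)}z^v\big)^t,\qquad P=\prod_a(1-B_a)^k ,
\]
where $v$ runs through the basis of $L_a$. Then $\|B_a\|_1=1$ and $1-B_a\in I_a$, so $P\in I$.

Let $Q\in\bigcap_aI_a$. Expressing $Q$ through the binomials of $X_a$ and telescoping gives $\|QB_a\|_1\le C/R$. Since $1-P$ is a fixed polynomial in the $B_a$ without constant term, $\|Q-QP\|_1\le C/R$. The values of $Q*w$ lie in a finite set which does not depend on $w$. Hence, for large $R$, the function $Q*w$ vanishes wherever $(QP)*w$ does. So $Q\in I$.
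\end{proof}

Next we pass from polynomials to H\"older functions. We use an approximation of Whitney type \cite{Whi} which preserves the zeros on $Z$.

\begin{lemma}\label{lem:division}
Let $g\in C^s(\T^q)$ vanish on $Z$.
\begin{itemize}
\item[(a)] For $\beta\in(q/s,1]$ we have $\sum_x|(\check g*w)(x)|^\beta\le C|D|$ for all $w$.
\item[(b)] Suppose that also $\nabla g=0$ on $Z$, and let $\varepsilon>0$. Then there is $g_0\in C^\infty(\T^q)$ with $g_0=0$ and $\nabla g_0=0$ on $Z$, such that $\|(\check g-\check g_0)*w\|_1\le\varepsilon|D|$ for all $w$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $I\ne\{0\}$, since otherwise $Z=\T^q$ and $g=0$. Put $\ell=1$ in case (a) and $\ell=2$ in case (b), and let $k=\lfloor s\rfloor\ge1$.

\emph{Step 1: Taylor polynomials.} Let $E\subset\{1,\dots,b\}$ and $\lambda^*\in\bigcap_{a\in E}Z_a$. We claim that there is $T\in\bigcap_{a\in E}I_a^\ell$ such that $\widehat T$ and $g$ have the same derivatives up to order $k$ at $\lambda^*$. Moreover, $T$ can be chosen with support in a fixed finite set and with coefficients bounded independently of $E$ and $\lambda^*$.

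Translation by $\lambda^*$ preserves supports and the moduli of coefficients. It turns $I_a$, $a\in E$, into the ideal $J_a$ generated by $z^v-1$, $v\in L_a$, which does not depend on $\lambda^*$. The substitution $z=e^{\ii y}$ identifies the completion of $\cR$ at $(1,\dots,1)$ with $\C[[y]]$. There $J_a$ generates the same ideal as the linear forms $v\cdot y$, $v\in L_a$.

The Taylor polynomial of degree $k$ of $y\mapsto g(\lambda^*+y)$ vanishes to order $\ell$ on $L_a^\perp$. So it lies in $J_a^\ell\,\C[[y]]$ for each $a\in E$. Completion is flat, and hence commutes with finite intersections of ideals \cite[Theorems 7.4 and 8.8]{Mat}. The Taylor polynomial therefore lies in $(\bigcap_{a\in E}J_a^\ell)\,\C[[y]]$, and agrees up to order $k$ with an element of $\bigcap_{a\in E}J_a^\ell$. For each of the finitely many $E$, this element can be chosen as a linear function on the finite-dimensional space of admissible Taylor polynomials. The claim follows.

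\emph{Step 2: Approximation at scale $1/R$.} Let $R$ be a large power of two. Take a smooth non-negative partition of unity $\theta_\nu$, $\nu=1,\dots,R^q$, with bounded overlap, supports of diameter $O(1/R)$, and $\|\theta_\nu\|_{C^m}\le C_mR^m$ for all $m$. Let $E_\nu$ be the set of those $a$ for which every binomial of $X_a$ has modulus less than $1/R$ somewhere on $\supp\theta_\nu$.

For $R\ge R_0$ there is a point $\lambda_\nu^*\in\bigcap_{a\in E_\nu}Z_a$ within distance $O(1/R)$ of $\supp\theta_\nu$. To see this, consider the homomorphism $\lambda\mapsto(e^{\ii v\cdot\lambda})_v$, where $v$ runs through the bases of the $L_a$, $a\in E_\nu$. It maps $\supp\theta_\nu$ to within $O(1/R)$ of the point $(\chi_a(v))_v$. Its image is a closed subtorus, which therefore contains this point if $R$ is large. A homomorphism of tori has a Lipschitz right inverse on a neighbourhood of the identity in its image, and this yields $\lambda_\nu^*$. The constants are uniform, because there are finitely many sets $E$.

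Let $T_\nu$ be given by Step 1 for $E_\nu$ and $\lambda_\nu^*$, and put $g_R=\sum_\nu\theta_\nu\widehat T_\nu$. If $Z_a$ meets $\supp\theta_\nu$, then $a\in E_\nu$. Hence $g_R$ is smooth and vanishes to order $\ell$ on $Z$. Taylor's theorem and the bound $\|g_R\|_{C^m}\le C_mR^m$ give
\begin{equation}\label{approx}
\|g-g_R\|_\infty\le CR^{-s},\qquad |\check g_R(x)|\le C_mR^m\jb x^{-m}.
\end{equation}

For each $a\notin E_\nu$ choose a binomial of $X_a$ whose modulus is at least $1/R$ on $\supp\theta_\nu$. Let $B_\nu$ be the product of these binomials. By Lemma~\ref{lem:radical}, $T_\nu B_\nu\in I$. These polynomials lie in a bounded subset of a fixed finite-dimensional subspace of $I$. Thus $(T_\nu B_\nu)*w$ is uniformly bounded and vanishes beyond a fixed distance from $D$. Moreover,
\[
\theta_\nu\widehat T_\nu=(\theta_\nu/\widehat B_\nu)\,\widehat{T_\nu B_\nu},\qquad
\|\theta_\nu/\widehat B_\nu\|_{C^m}\le C_mR^{b+m}.
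\]
Summing over $\nu$, we obtain for every $m$
\begin{equation}\label{local}
|(\check g_R*w)(x)|\le C_mR^{q+b+m}\sum_{y\in D}\jb{x-y}^{-m}.
\end{equation}

\emph{Step 3: Summation over scales.} Choose $\delta>0$ with $\beta s>q(1+\delta)$, where $\beta=1$ in case (b). Put $\rho=R^{1+\delta}$ and $u=\check g_{2R}-\check g_R$. Let $D^\rho$ be the set of sites within distance $\rho$ of $D$, so that $|D^{2\rho}|\le C\rho^q|D|$. By (\ref{local}) and the subadditivity of $t\mapsto t^\beta$,
\[
\sum_{x\notin D^\rho}|(u*w)(x)|^\beta\le C_mR^{\beta(q+b+m)}\rho^{q-\beta m}|D|\le CR^{-1}|D|
\]
if $m$ is large.

On $D^\rho$, the second bound in (\ref{approx}) with large $m$ shows that $u*w$ differs from $u*(w1_{D^{2\rho}})$ by $O(R^{-s})$. By the first bound and Parseval's identity, the squared $\ell_2$-norm of the latter function is at most $CR^{-2s}\rho^q|D|$. H\"older's inequality now gives
\[
\sum_{x\in D^\rho}|(u*w)(x)|^\beta\le C\rho^qR^{-\beta s}|D|.
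\]
Together, $\sum_x|(u*w)(x)|^\beta\le CR^{-\eta}|D|$ for some $\eta>0$.

Since $\check g_R*w\to\check g*w$ pointwise, we can sum over powers of two and find
\[
\sum_x|((\check g-\check g_R)*w)(x)|^\beta\le CR^{-\eta}|D|.
\]
This proves (b). Combined with (\ref{local}) for $R=R_0$, it proves (a).
\end{proof}

The next lemma shows that $I$ is large enough to account for the whole variance. As in the theorem of Szeg\H o, the idea is to find an integer polynomial which is small away from a given open set of frequencies.

\begin{lemma}\label{lem:vanish}
The spectral density $f$ vanishes on $Z$.
\end{lemma}

\begin{proof}
Suppose that $f(\lambda_0)>0$ for some $\lambda_0\in Z_1$. After a change of basis, $X_1=(\C\setminus\{0\})^d\times\{\zeta\}$. Let $O$ be the set of Galois conjugates of the vector $\zeta$, and $e=|O|=[\Q(\zeta):\Q]$. We also regard $O$ as a subset of $\T^{q-d}$.

Since $I$ has integer generators, the automorphisms of $\C$ permute the $X_a$. So $(\C\setminus\{0\})^d\times O$ is a union of some of the $X_a$. The ideal of the union of the remaining ones is stable under all automorphisms, and is therefore spanned by rational polynomials. Hence there is an integer polynomial $P\notin I_1$ which vanishes on all the remaining cosets. We shall construct an integer polynomial $Q\notin I_1$ with $PQ\in I$. This is a contradiction, because $I\subset I_1$ and $I_1$ is prime.

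Choose a smooth even function $0\le\theta\le1$ which equals one near $\lambda_0$ and has its support in $\{f>0\}$. Then $\theta^2\le Cf$. Put $\psi=1-\theta$.

\emph{Step 1: Choice of $Q$.} For small $\eta>0$ and large $n$, put $n'=n+2\lceil\eta n\rceil$ and consider the grid
\[
G=\{0,2\pi/n',\dots,2\pi(n'-1)/n'\}^d\times O .
\]
It is symmetric under $\lambda\mapsto-\lambda$. The function $\psi$ vanishes on at least a fixed positive fraction of $G$. With $\nu=en^d$, we can therefore fix $\eta$ and $\alpha>0$ such that the symmetric set $G'=G\cap\{\psi\ne0\}$ has at most $(1-\alpha)\nu$ points for all large $n$.

Let $m_1,\dots,m_e$ be monomials in the last $q-d$ variables whose values at $\zeta$ are linearly independent over $\Q$. Consider integer combinations $Q$ of the $\nu$ monomials
\[
z_1^{x_1}\cdots z_d^{x_d}\,m_k,\qquad 0\le x_1,\dots,x_d<n,\quad 1\le k\le e.
\]
No non-zero combination belongs to $I_1$. As $\widehat Q(-\lambda)=\overline{\widehat Q(\lambda)}$, the values of $\widehat Q$ on $G'$ are given by $|G'|$ real linear forms in the coefficients, namely real and imaginary parts.

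Let $\delta=n^{-d-1}$ and $H=\lceil(3\nu/\delta)^{1/\alpha}\rceil$. There are $(H+1)^\nu$ combinations with coefficients in $\{0,\dots,H\}$. The values of the forms fall into at most $(3H\nu/\delta)^{(1-\alpha)\nu}\le H^\nu$ boxes of side $\delta$. Subtracting two combinations that fall into the same box gives $Q\ne0$ with
\[
\|Q\|_1\le H\nu,\qquad |\widehat Q\psi|\le2\delta\ \text{ on }G .
\]

\emph{Step 2: $\widehat Q\psi$ is small on $\T^d\times O$.} For $\zeta'\in O$, let $u_{\zeta'}$ be the sequence of Fourier coefficients of $(\widehat Q\psi)(\cdot,\zeta')$ on $\T^d$. The function $\psi$ is smooth, and $H\nu$ grows only polynomially in $n$. Hence the $\ell_1$-mass of $u_{\zeta'}$ outside the cube $[-\lceil\eta n\rceil,n+\lceil\eta n\rceil)^d$ tends to zero. This cube has side $n'$. The periodization of $u_{\zeta'}$ modulo $n'$ is the inverse discrete Fourier transform of the values on the grid, so its entries are bounded by $2\delta$. Therefore
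\[
\|u_{\zeta'}\|_1\le2\delta(n')^d+o(1)\to0 .
\]

Take fixed trigonometric polynomials $F_{\zeta'}$ on $\T^{q-d}$ which equal one at $\zeta'$ and zero at the other points of $O$. Put
\[
h(\lambda',\lambda'')=\sum_{\zeta'\in O}\widehat u_{\zeta'}(\lambda')F_{\zeta'}(\lambda'').
\]
Then $h$ is smooth and agrees with $\widehat Q\psi$ on $\T^d\times O$. Fix $n$ so large that $\|\widehat Ph\|_W\le1/2$.

\emph{Step 3: Rounding.} The smooth function $g=\widehat P(\widehat Q\psi-h)$ vanishes on $Z$, and
\[
\widehat{PQ}=\widehat Ph+g+g',\qquad g'=\widehat P\widehat Q\theta .
\]
The function $(PQ)*w$ is integer-valued, and the first term contributes at most $1/2$ to it at each site. Wherever it is non-zero, one of $|\check g*w|$ and $|\check g'*w|$ is thus at least $1/4$. By Lemma~\ref{lem:division}(a), (\ref{lower}) and $\theta^2\le Cf$,
\[
\|(PQ)*w\|_0\le4\|\check g*w\|_1+16\int|g'\widehat w|^2\le CV(w).
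\]
Hence $PQ\in I$.
\end{proof}

Since $f\not\equiv0$, it follows that $I\ne\{0\}$, and we may take all $Q_l$ non-zero. Then $D\neq\emptyset$, so $V(w)>0$ for all $w$.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We have $\Cov(\xi_x,S(w))=(\gamma*w)(x)$. By Lemma~\ref{lem:vanish}, Lemma~\ref{lem:division}(a) applies to $f$. With (\ref{lower}) this gives (ii). It also gives $V(w)\le\|\gamma*w\|_1\le C|D|$, which together with (\ref{lower}) is (i).

For (iii), let $F=\sum_l|\widehat Q_l|^2$, whose zero set is $Z$. Define real filters $K_m$ by
\[
\widehat K_m=1-(1-F/\max F)^m .
\]
They belong to $I$, so $\|K_m*w\|_0\le C_mV(w)$. Consider the probability measures $\pi_w=|\widehat w|^2f\,d\lambda/V(w)$. Then
\[
V(w-K_m*w)/V(w)=\int(1-F/\max F)^{2m}\,d\pi_w .
\]
The integrands are continuous and decrease to $1_Z$. If (iii) failed, some weak limit $\pi$ of measures $\pi_w$ would therefore satisfy $\pi(Z)>0$. We show that every weak limit has $\pi(Z)=0$.

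By Parseval's identity, for any two functions $g,h$ with absolutely summable coefficients,
\begin{equation}\label{pairing}
\Big|\int|\widehat w|^2gh\Big|\le\|h\|_W\,\|\check g*w\|_1 .
\end{equation}
Fix $\lambda_0\in Z$, and let $Z^*$ be the intersection of those $Z_a$ which contain $\lambda_0$. Choose a Euclidean ball $U$ around $\lambda_0$ so small that it meets no other $Z_a$, and that these $Z_a$ are affine subspaces within $U$. For $\lambda\in U$ let $y=y(\lambda)$ be the component of $\lambda-\lambda_0$ orthogonal to $Z^*$. If $\lambda\in Z\cap U$, then $\lambda-ty\in Z\cap U$ for $0\le t\le1$.

Let $\varepsilon>0$. Since $f\ge0$, its gradient vanishes on $Z$. Let $f_0$ be the smooth approximation from Lemma~\ref{lem:division}(b). As $f_0(\lambda-y)=0$, on $U$ we have
\[
f_0(\lambda)=\sum_{k=1}^qy_kg_k(\lambda),\qquad g_k(\lambda)=\int_0^1(\partial_kf_0)(\lambda-ty)\,dt ,
\]
and the $g_k$ are smooth and vanish on $Z\cap U$. Take a real $\theta\in C_c^\infty(U)$ which equals one on a neighbourhood $U'$ of $\lambda_0$.

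The functions $e^{-\|y\|_2^2/\delta^2}$ and $y_ke^{-\|y\|_2^2/\delta^2}$ are Fourier transforms of measures on $\R^q$ with total variation $1$ and $O(\delta)$, respectively. Also $\sup_{x\in\R^q}\|\theta(\lambda)e^{\ii x\cdot\lambda}\|_W<\infty$, as one sees by splitting off the integer part of $x$, and likewise for $\theta^2$. Hence
\[
\|\theta^2e^{-\|y\|_2^2/\delta^2}\|_W\le C,\qquad \|\theta y_ke^{-\|y\|_2^2/\delta^2}\|_W\le C\delta .
\]
Apply (\ref{pairing}) with $g=f-f_0$ and with $g=\theta g_k$. By Lemma~\ref{lem:division} and (\ref{lower}), uniformly in $w$,
\[
\int\theta^2e^{-\|y\|_2^2/\delta^2}\,d\pi_w\le C\varepsilon+C_\varepsilon\delta .
\]
The same bound holds for $\pi$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\pi(Z^*\cap U')=0$.

Only finitely many sets $Z^*$ occur. The points $\lambda_0$ belonging to a given one are covered by countably many of the neighbourhoods $U'$. Thus $\pi(Z)=0$.
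\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
The sum in (\ref{lines}) is the average of $f$ over the subtorus $\{e^{\ii v\cdot\lambda}=1\}$, so it is non-negative. If it vanishes, then
\[
V(\{v,2v,\dots,nv\})=-\sum_t\min(|t|,n)\gamma(tv)
\]
is bounded in $n$.

Conversely, let $w_n=1_{\Lambda_n}$, where $|\Lambda_n|\to\infty$ and $V(w_n)$ is bounded. Then $|D(w_n)|$ is bounded, and the $Q_l*w_n$ take finitely many values. Along a subsequence we can therefore write, in $\cR$,
\[
Q_lw_n=\sum_{k=1}^{k_0}z^{x_{k,n}}U_{k,l},
\]
with fixed $U_{k,l}\in\cR$ and with $|x_{k,n}-x_{k',n}|\to\infty$ for $k\ne k'$. Comparing $Q_{l'}(Q_lw_n)$ with $Q_l(Q_{l'}w_n)$ for large $n$ gives $Q_{l'}U_{k,l}=Q_lU_{k,l'}$. So the rational function $W_k=U_{k,l}/Q_l$ does not depend on $l$.

The ring $\cR$ is factorial. The reduced denominator of $W_k$ divides every $Q_l$, and hence their greatest common divisor $B$. Thus $BW_k\in\cR$ and
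\[
Bw_n=\sum_kz^{x_{k,n}}BW_k .
\]
Evaluation at $z=(1,\dots,1)$ shows that $B(1,\dots,1)|\Lambda_n|$ is constant. Hence $B(1,\dots,1)=0$, and $X$ contains a hypersurface through $(1,\dots,1)$. One of the $X_a$ is therefore $\{z^v=1\}$ with $v$ primitive. By Lemma~\ref{lem:vanish}, condition (\ref{lines}) fails for this $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix $0<\varepsilon<1/4$, take $K$ from Theorem~\ref{thm:structure}(iii), and put $u_n=K*1_{\Lambda_n}$. Then $|u_n|\le\|K\|_1$ and
\[
V(u_n)\ge V(\Lambda_n)/4\ge\|u_n\|_0/(4C_\varepsilon).
\]
Since $V(u_n)\le\|f\|_\infty\|K\|_1^2\|u_n\|_0$, we also have $\|u_n\|_0\to\infty$. By Assumption 2, $S(u_n)/\sqrt{V(u_n)}\Rightarrow N(0,1)$. This variable is within $2\sqrt\varepsilon$ of $S(\Lambda_n)/\sqrt{V(\Lambda_n)}$ in $L_2$. As $\varepsilon$ is arbitrary, the first assertion follows. The second follows from Theorem~\ref{thm:diverge}.
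\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
In case (a), each cumulant of $S(u_n)$ is $O(\|u_n\|_0)$, while its variance is at least of that order. The method of moments gives Assumption 2. As in the preceding proof, Assumption 2 then also holds for any field $\xi$ with the following property: for each $\varepsilon>0$ there is a field $\xi'$ of type (a) with
\begin{equation}\label{closure}
\Big\|\sum_xu(x)(\xi_x-\xi_x')\Big\|_{L_2}\le\varepsilon\|u\|_2\qquad\text{for all real filters }u.
\end{equation}

Suppose that $\varphi(m)=0$ for some $m$, and let $\xi'$ be the centered truncation of $\xi$ at a high level. The covariances of $\xi-\xi'$ vanish at lags $|j|\ge m$, so (\ref{closure}) holds. A cumulant of order $k$ of $\xi'$ vanishes if its sites have diameter at least $km$, because they are then split by a gap of length $m$ in some coordinate. So $\xi'$ is of type (a).

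In case (b), let $\xi^{(m)}_x$ be the conditional expectation of $\xi_x$ given the innovations within distance $m$ of $x$. By \cite[Proposition 3 and Lemma 2]{EVW}, this field satisfies (\ref{closure}) for large $m$. It is finitely dependent, so we can truncate it as above.

In case (c) we have $\varphi(m)=0$ for some $m$. This phenomenon is due to Bradley \cite{Bra}, and we recall the argument. Choose $m$ with $\varphi(m)<1$, and two coordinates $k\ne k'$. Consider the joint law of the restrictions of $\xi$ to $\{x_k\le0\}$ and $\{x_k\ge m\}$, and the product of their marginal laws. Both measures are mixing, hence ergodic, for the shift in direction $k'$. So they are equal or mutually singular. Their total variation distance is at most $\varphi(m)<1$, and thus they are equal. In particular $\gamma$ has finite support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\zeta^{(l)}_x$ be independent random variables which take the values $\pm p_l^{-1/2}$ with probability $p_l/2$ each and are zero otherwise. Both examples have the form $\xi=\sum_{l\ge1}a_l*\zeta^{(l)}$ with $\sum_l\|a_l\|_1<\infty$. Hence $\Delta_2<\infty$, and Assumption 2 holds. We call the $l$th summand level $l$. Variances do not depend on the $p_l$.

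(i) Let $m_l=2^{l^2}$, $\psi_l=1_{[0,m_l)}-1_{[m_l,2m_l)}$, and
\[
a_l(x)=\sqrt{l!}\;m_l^{-3q/2}\prod_{k=1}^q\psi_l(x_k),\qquad p_l=2^{-l}(4m_l)^{-q}.
\]
Then $\|a_l\|_1^2=4^q\,l!\,m_l^{-q}$. So $\sum_j\jb j^s|\gamma(j)|\le C\sum_ll!\,m_l^{s-q}<\infty$ for $0\le s<q$.

The convolution of $\psi_l$ with the indicator of an interval of length $n$ is the difference of two tent functions of height $m_l$. Their supports are disjoint if $n\ge2m_l$. The sum of level $l$ over a cube of side $n$ therefore has variance at most $C\,l!$, and at least $c\,l!$ if $n\ge2m_l$.

Let $\Lambda_l$ be a cube of side $2m_l$. Then $V(\Lambda_l)\ge c\,l!$, while the levels below $l$ have total variance $o(l!)$. A level $k\ge l$ involves at most $(4m_k)^q$ innovations. So all these levels vanish on $\Lambda_l$ with probability at least $1-2^{1-l}$.

(ii) Take disjoint closed intervals $A_l\subset(1,2)$ of positive length, with midpoints $\lambda_l$. Let $\widehat a_l$ be smooth, real and even, supported in $\pm A_l$, and non-zero at $\lambda_l$. Scale it so that $\sum_x\jb x^l|a_l(x)|\le2^{-l}$. Then Assumption 1 holds for all $s$.

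Let $u_l(x)=\cos(\lambda_lx)1\{1\le x\le n_l\}$. For fixed $l$ and $n_l\to\infty$, the variance of level $l$ in $S(u_l)$ diverges. The total variance of the other levels stays bounded, because $\widehat u_l$ stays bounded outside $\pm A_l$. Choose $n_l$ so that the former exceeds $l$ times one plus the latter. Level $l$ has $L_1$-norm at most $n_l\|a_l\|_1\sqrt{p_l}$, which is at most one if $p_l$ is small. Then $V(u_l)\to\infty$ and $S(u_l)/\sqrt{V(u_l)}\to0$ in $L_1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
In case (a), the covariances of the field $(\xi_x\xi_{x+j})_x$ are summable uniformly in $j$, by the formula expressing them through second and fourth cumulants. In case (b), this field has $\Delta_2\le2\|\xi_0\|_{L_4}\Delta_4$ by the Cauchy--Schwarz inequality. The bound $\Var S(u)\le4\Delta_2^2\|u\|_2^2$ of \cite[Proposition 1]{EVW} then applies to it. In case (c), its covariances are bounded by $\E\xi_0^4$ and vanish at lags beyond $m+2|j|$, where $\varphi(m)=0$.
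\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $\Lambda=\Lambda_n$. An average of $\xi$ over at least $N_j$ sites has second moment at most $\|f\|_\infty/N_j$. Centering at $\overline Y$ instead of $\mu$ therefore changes $\widehat\gamma(j)$ by $O(1/N_j)$ in $L_1$. With Assumption 3 we get
\begin{equation}\label{gammaerror}
\E|\widehat\gamma(j)-\gamma(j)|\le C\jb j^qN_j^{-1/2}.
\end{equation}

Fix a large number $N$. Call a lag $j$ \emph{frequent} if $N_j\ge N$, and \emph{rare} if $1\le N_j<N$. Let $j$ be frequent. If $\jb j^{12q+4}\le N_j$, then Markov's inequality and (\ref{gammaerror}) give
\[
\PP(|\widetilde\gamma(j)-\gamma(j)|>\tau_j)\le C\jb j^{2q}N_j^{-1/2}\log^2(2N_j)\le C\jb j^{-q-1}N^{-1/5}.
\]
Otherwise $\widetilde\gamma(j)=0$ and $N\le N_j<\jb j^{12q+4}$. For large $N$ we then have
\[
|\gamma(j)|\le C\jb j^{-s}\le c\jb j^{-q}\log^{-2}(1+\jb j)\le\tau_j .
\]
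Hence, outside an event of probability at most $CN^{-1/5}$, all frequent lags satisfy $|\widetilde\gamma(j)-\gamma(j)|\le\tau_j$. We now work outside this event.

Let $e_x$ and $t_x'$ be the sums of $|\widetilde\gamma(j)-\gamma(j)|$ and of $\tau_j$, respectively, over the rare lags $j\in\Lambda-x$. Then
\[
|\widehat c_x-c_x|\le t_x+e_x,\qquad t_x\le\varepsilon_N+t_x',\qquad
\varepsilon_N=\kappa\sum_{j\in\Z^q}\jb j^{-q}\log^{-2}(\jb j+N),
\]
and $\varepsilon_N\to0$ as $N\to\infty$. Each lag $j$ belongs to $\Lambda-x$ for exactly $N_j$ sites $x\in\Lambda$. Only boundedly many rare lags satisfy $\jb j^{12q+4}\le N_j$, and $\gamma$ and $\tau$ are summable uniformly in $\Lambda$. With (\ref{gammaerror}) this yields
\[
\E\sum_{x\in\Lambda}(e_x+2t_x')\le C_N ,
\]
where $C_N$ does not depend on $\Lambda$.

Soft thresholding at level $t$ is $1$-Lipschitz. It maps any number within distance $t$ of $c$ to a number within distance $\min(|c|,2t)$ of $c$. Choose $\beta\in(q/s,1)$. Using $\min(|c|,t)\le t^{1-\beta}|c|^\beta$ and Theorem~\ref{thm:structure}(ii), we obtain
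\begin{align*}
|\widehat V(\Lambda)-V(\Lambda)|
&\le\sum_{x\in\Lambda}\min(|c_x|,2\varepsilon_N)+\sum_{x\in\Lambda}(e_x+2t_x')\\
&\le C_\beta(2\varepsilon_N)^{1-\beta}V(\Lambda)+\sum_{x\in\Lambda}(e_x+2t_x').
\end{align*}
Divide by $V(\Lambda_n)$, and let first $n\to\infty$ and then $N\to\infty$. This completes the proof.
\end{proof}

\end{document}
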